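# Reweighted Least Squares with a Variable Smoothing Matrix, with Applications to Sums of Norms and Multifacility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonnegative closed convex function plus $m$ Euclidean norms $\|C_iY+b_i\|$, where $Y$ is a $p\times d$ matrix and the stacked matrices $C_i$ have full column rank. We replace the smoothing parameter of iteratively reweighted least squares (IRLS) by a $p\times p$ matrix variable, and its hyperbolic smoothing by one of higher order. The resulting deterministic method reduces the error to $\varepsilon$ times the initial objective value in $O(\sqrt p\,\log^2(2p/\varepsilon))$ iterations. This bound is independent of the data, of $m$ and of $d$. Each iteration is a weighted least squares problem that retains the convex term and has $p(p+1)/2$ additional unknowns. Alternating minimization solves it with $O(\log(2p/\varepsilon))$ steps in $Y$ alone. For the Euclidean location problem with a fixed number of facilities, we obtain a $(1+\varepsilon)$-approximation in $O(md\log^3(2/\varepsilon)+m\log\log 4m)$ exact arithmetic operations.

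## 1 Introduction and Problem Formulation

The subject of this paper is the problem

$$T^*=\inf_{Y\in\mathbb R^{p\times d}}\Big\{T(Y)\equiv g(Y)+\sum_{i=1}^m\|\mathcal A_i(Y)+b_i\|\Big\},\tag{1.1}$$

where each $\mathcal A_i$ is a linear map into a Euclidean space. Matrices carry the Frobenius norm. Two assumptions are in force throughout.

**[A]** The function $g:\mathbb R^{p\times d}\to[0,\infty]$ is closed, proper and convex.

**[B]** We are given $\chi\ge1$ and nonzero matrices $C_i$ with $p$ columns such that $\sum_iC_i^TC_i\succ0$ and

$$\chi^{-1}\|C_iH\|\le\|\mathcal A_i(H)\|\le\|C_iH\|\qquad\text{for all }H\in\mathbb R^{p\times d}.$$

The main case is $\mathcal A_i(Y)=C_iY$, with $\chi=1$. The model includes the following problems.

- **General sums of norms.** The function $g(y)+\sum_i\|A_iy+b_i\|$ on $\mathbb R^n$, with $\sum_iA_i^TA_i\succ0$, has $p=n$ and $d=1$.
- **The Fermat–Weber problem.** Here $p=1$, whatever the dimension and the number of anchors. Distances $\|D_i(y-a_i)\|$ are also allowed if each $D_i$ has condition number at most $\chi$.
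- **Multifacility location.** The rows of $Y$ are $p$ facilities in $\mathbb R^d$. Each term is a weighted distance between two facilities, or between a facility and an anchor. Assumption [B] holds when every facility is linked by a chain of terms to an anchor.
- **Robust multiresponse regression.** There are $m$ observations, $p$ features and $d$ responses.

The classical approach to (1.1) is IRLS, which goes back to Weiszfeld [18]. Beck [2] analyzed it as alternating minimization, with each norm $r$ replaced by $\sqrt{r^2+\eta^2}$. He proved a nonasymptotic rate that depends on the data, and an asymptotic rate that depends only on $\eta$ and a level set diameter. For the unsmoothed problem, both lead to estimates of order $1/\varepsilon^2$. His work raises the question of what the number of reweighting steps really has to depend on.

Modified reweighting schemes and ball acceleration give bounds of the form $m^{1/3}\mathrm{poly}(1/\varepsilon)$, up to logarithms, for this and related problems [3, 5, 8]. For a maximum of norms, block Lewis weights [13] allow $m$ to be replaced by the number of unknowns [14]. Global linear convergence of IRLS is known under a null space property [10].

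At high accuracy, interior point methods need $O(\sqrt m)$ iterations per halving of the error [19]. The universal barrier [15] gives $O(\sqrt{pd})$, but is expensive to evaluate. Two special cases are much better understood. For scalar terms and $d=1$, Lee and Sidford [11] need only $\sqrt p$ linear solves, up to logarithms. For the Fermat–Weber problem, Cohen, Lee, Miller, Pachocki and Sidford [6] gave a randomized algorithm with running time $O(md\log^3(m/\varepsilon))$. The two results have very different proofs.

We show that one phenomenon underlies both. Under [A] and [B], problem (1.1) can be solved to error $\varepsilon T(Y_0)$ in

$$O\big(\chi\sqrt p\,\log^2(2\chi p/\varepsilon)\big)$$

reweighting iterations (Theorem 3.1). To our knowledge, no bound that is polylogarithmic in $1/\varepsilon$ and free of $m$ and $d$ was known, even for two facilities. For scalar terms the order $\sqrt p$ is due to [11]; our bound has no factors of $\log m$, but has one more factor of $\log(1/\varepsilon)$. All results assume exact real arithmetic with square roots, and the constants are far from practical.

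The method smooths the $i$-th norm at the width $\|C_iB\|$, where $B$ is a matrix variable with barrier $-\ln|\det B|$. Joint estimation of a location and a scale is classical [9]. Similar log-determinant objectives appear in variational inference [4, 16] and in the theory of Lewis weights [11, 12]. The outer loop is a proximal path-following scheme, as in [17]. The new point is Lemma 3.1: when the smoothing has high order, a single $p\times p$ matrix controls the relative change of every residual, in all $pd$ directions.

Section 2 introduces the smoothing and the potential function. Section 3 states and analyzes the method. Section 4 solves its subproblem by alternating minimization, and Section 5 derives running times.

## 2 Mathematical Preliminaries

### 2.1 A smoothing of higher order

Let $q=2\ell+1$ be odd, $\kappa_j=\binom{2j}{j}4^{-j}$ and $\kappa=\kappa_\ell\le1$. For $r\ge0$ and $s>0$, set

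$$z=\sqrt{r^2+s^2},\qquad\theta=\frac sz,\qquad S=\sum_{j=0}^\ell\kappa_j\theta^{2j},\qquad\rho(r,s)=\frac{r^2}{z}S+\kappa s\theta^q.$$

We extend $\rho$ continuously by $\rho(r,0)=r$. The choice $q=1$ gives the usual smoothing $\rho=z$. Four weights will be used:

$$\omega=\frac Sz,\qquad w=\frac{\kappa\theta^q}{s},\qquad c=q\theta^2w,\qquad\beta=\frac1{z^3}\sum_{j=0}^\ell(2j+1)\kappa_j\theta^{2j}.\tag{2.1}$$

We write $\|x\wedge h\|^2=\|x\|^2\|h\|^2-\langle x,h\rangle^2$.

**Lemma 2.1.** *(i) The function $\rho$ is convex and nondecreasing in each argument. It satisfies $\rho_r=\omega r$, $\rho_s=ws$, and*

$$\max\{r,\kappa s\}\le\rho\le r+\kappa s,\qquad\omega s^2\le q\rho.$$

*(ii) For $s>0$, the map $(x,s)\mapsto\rho(\|x\|,s)$ is smooth. Its Hessian in $x$ is $W=\omega I-\beta xx^T$, and*

$$\langle h,Wh\rangle=c\|h\|^2+\beta\|x\wedge h\|^2.\tag{2.2}$$

*Its second derivative in the direction $(h,t)$ is $\langle v,Wv\rangle$, where $v=h-(t/s)x$.*

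*Proof.* Let $u=r/z$, so that $\theta^2=1-u^2$. The relation $2j\kappa_j=(2j-1)\kappa_{j-1}$ gives, by telescoping,

$$\frac{d(uS)}{du}=q\kappa\theta^{q-1},\qquad(1-\theta^2)\sum_{j=0}^\ell(2j+1)\kappa_j\theta^{2j}=S-q\kappa\theta^{q+1}.\tag{2.3}$$

At $s=1$ we have $du/dr=\theta^3$ and $d\theta/dr=-r\theta^3$. Differentiating $\rho=r\,uS+\kappa\theta^q$ and using homogeneity yields $\rho_r=uS$ and $\rho_{rr}=c$. Euler's identity then gives $\rho_s=\kappa\theta^q$.

Thus $\rho$ is monotone and is the perspective of a convex function. The bounds on $\rho$ follow from $\rho(r,0)=r$, $\rho(0,s)=\kappa s$ and $\rho_s\le\kappa$. The second identity in (2.3) at $\theta=1$ shows that $S\le q\kappa$, so $\omega s^2\le q\kappa s\le q\rho$.

The same identity says that $\omega=c+\beta r^2$. Since $\rho$ is a smooth function of $(r^2,s)$, the map in (ii) is smooth. Its Hessian in $x$ has radial eigenvalue $c$ and tangential eigenvalue $\omega$, which gives (2.2). The last assertion is the formula for the Hessian of a perspective. □

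### 2.2 The potential function

For an invertible $B\in\mathbb R^{p\times p}$ and $\mu>0$, define

$$F(Y,B)=g(Y)+\sum_i\rho\big(\|\mathcal A_i(Y)+b_i\|,\|C_iB\|\big),\qquad\Psi_\mu(Y,B)=\frac{F(Y,B)}\mu-\ln|\det B|,$$

and let $\operatorname{gap}_\mu=\Psi_\mu-\inf\Psi_\mu$.

The potential is unchanged when $B$ is multiplied on the right by an orthogonal matrix. By polar decomposition, all its values are therefore attained at the points

$$(Y+H,\ B(I+K)),\qquad K=K^T,\quad I+K\succ0,\tag{2.4}$$

for any base point $(Y,B)$. By Lemma 2.1, it is convex in these coordinates $(H,K)$. The letter $K$ always denotes a symmetric matrix.

**Lemma 2.2.** *If $\operatorname{gap}_\mu(Y,B)\le1/4$, then $T(Y)\le F(Y,B)\le T^*+2p\mu$.*

*Proof.* The first inequality holds because $\rho\ge r$. For $Y'\in\operatorname{dom}g$, convexity gives

$$F\big(\tfrac12(Y+Y'),\tfrac12B\big)\le\tfrac12F(Y,B)+\tfrac12T(Y').$$

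Comparing $\Psi_\mu$ at this midpoint and at $(Y,B)$ yields $F(Y,B)\le T(Y')+2\mu(p\ln2+1/4)\le T(Y')+2p\mu$. □

### 2.3 The initial scale

To start the method we approximately minimize $J(B)=\sum_i\|C_iB\|-\ln|\det B|$. We use a block form of the iteration of Cohen and Peng [7]:

$$P_0=\sum_iC_i^TC_i,\qquad P_{j+1}=\sum_i\frac{C_i^TC_i}{\sqrt{\operatorname{tr}(C_iP_j^{-1}C_i^T)}}.$$

**Lemma 2.3.** *Let $0<\nu\le1/2$, let $j=\lceil\log_2(\ln(2mp)/\nu)\rceil$, and choose a square matrix $\hat B$ with $\hat B\hat B^T=P_j^{-1}$. Put $\hat E_i=C_i\hat B$ and $\hat G=\sum_i\hat E_i^T\hat E_i/\|\hat E_i\|$. Then*

$$e^{-\nu}I\preceq\hat G\preceq e^\nu I,\qquad J(\hat B)-\inf J\le3p\nu.$$

*Proof.* The numbers $\operatorname{tr}(C_iP_0^{-1}C_i^T)$ sum to $p$. Hence $P_1\succeq P_0/\sqrt p$ and $\operatorname{tr}(P_0^{-1}P_1)\le\sqrt{mp}$.

The iteration map preserves the semidefinite order and is homogeneous of degree $1/2$. Consequently, the smallest $a$ with $e^{-a}P_j\preceq P_{j+1}\preceq e^aP_j$ is at least halved at each step. Since $\hat G=\hat B^TP_{j+1}\hat B$, the first assertion follows.

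For $Z\succ0$, the Cauchy–Schwarz inequality gives

$$\sum_i\|\hat E_iZ\|-\ln\det Z\ge\operatorname{tr}(\hat GZ)-\ln\det Z\ge p(1-\nu).$$

At $Z=I$ the left-hand side equals $\operatorname{tr}\hat G\le pe^\nu$. Polar decomposition and $e^\nu-1+\nu\le3\nu$ finish the proof. □

When $p=1$, the choice $\hat B=1/\sum_i\|C_i\|$ gives $\hat G=1$ and no iteration is needed.

## 3 Convergence Analysis

### 3.1 The method

Fix $\varepsilon\in(0,1]$ and $Y_0\in\operatorname{dom}g$. Let $T_0=T(Y_0)$, which we take to be positive, since otherwise $Y_0$ is optimal. Let $q$ be the smallest odd integer with $q\ge2\log_2(16p/\varepsilon)$, so that $q\ge9$. Set

$$R=\frac1{400\chi q},\qquad\delta_0=\frac{R^2}{48},\qquad\gamma=\frac{10^{-8}}{\chi q\sqrt p},\qquad\bar\mu=\frac{\varepsilon T_0}{2p}.$$

With a triple $(Y,B,\mu)$ we associate

$$x_i=\mathcal A_i(Y)+b_i,\qquad r_i=\|x_i\|,\qquad E_i=C_iB,\qquad s_i=\|E_i\|,$$

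the corresponding $z_i,\theta_i,\omega_i,w_i,c_i,\beta_i,W_i$ of Section 2.1, and

$$G=\frac1\mu\sum_iw_iE_i^TE_i.$$

For a direction $\Delta=(H,K)$, let

$$h_i=\mathcal A_i(H),\qquad\sigma_i=\frac{\langle E_i,E_iK\rangle}{s_i^2},\qquad v_i=h_i-\sigma_ix_i,$$

and define

$$Q(\Delta)=\frac1\mu\sum_i\langle v_i,W_iv_i\rangle,\qquad N(\Delta)^2=Q(\Delta)+\|K\|^2.$$

The subproblem of the method is to minimize

$$U(\Delta)=\frac1\mu\Big(g(Y+H)-g(Y)+\sum_i\omega_i\langle x_i,h_i\rangle\Big)+\langle G-I,K\rangle+2N(\Delta)^2.\tag{3.1}$$

Each $v_i$ is linear in $\Delta$, so this is a weighted least squares problem with the added term $g$. The form $N^2$ is positive definite. Hence $U$ has a minimizer, and $\min U\le U(0)=0$.

> **IRLS with a Variable Smoothing Matrix**
>
> **Input:** $\varepsilon\in(0,1]$ and $Y_0\in\operatorname{dom}g$.
>
> **Initialization:** Take $\hat B$ from Lemma 2.3 with $\nu=\delta_0/(6p)$. Set $\mu_0=2T_0/\delta_0$ and $B_0=(\mu_0/\kappa)\hat B$.
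>
> **General step ($k=0,1,\dots$):** If $\mu_k\le\bar\mu$, return $Y_k$. Otherwise form $U$ at $(Y_k,B_k,\mu_k)$, find $(H,K)$ such that
> $$U(H,K)\le\tfrac12\min U,\tag{3.2}$$
> and set $Y_{k+1}=Y_k+H$, $\ B_{k+1}=B_k(I+K)$, $\ \mu_{k+1}=(1-\gamma)\mu_k$.

We call a triple *centered* if

$$\operatorname{gap}_\mu(Y,B)\le\delta_0\qquad\text{and}\qquad\tfrac12I\preceq G\preceq2I.$$

The analysis consists in showing that every triple generated by the method is centered.

### 3.2 The local geometry

In this subsection $(Y,B,\mu)$ is centered and $\mu\ge\bar\mu$. Lemma 2.2 gives

$$F(Y,B)/\mu\le T_0/\bar\mu+2p\le4p/\varepsilon.\tag{3.3}$$

Put $\alpha_i=\|E_iK\|$. Since $|\sigma_i|\le\alpha_i/s_i$ and $c_i=q\theta_i^2w_i$, we have

$$\frac1\mu\sum_iw_i\alpha_i^2=\operatorname{tr}(KGK)\le2\|K\|^2,\qquad Q(0,K)=\frac1\mu\sum_ic_i\sigma_i^2r_i^2\le2q\|K\|^2.\tag{3.4}$$

The next lemma is the reason for using a smoothing of high order.

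**Lemma 3.1.** *For every $\Delta=(H,K)$, we have $\|B^{-1}H\|\le4\chi N(\Delta)$.*

*Proof.* Let $\mathcal I=\{i:r_i\le s_i\}$. For $i\notin\mathcal I$ we have $\theta_i^q\le2^{-q/2}\le\varepsilon/(16p)$. By $\kappa s\le\rho$ and (3.3), the contribution of these indices to $G$ has trace

$$\frac1\mu\sum_{i\notin\mathcal I}\kappa s_i\theta_i^q\le\frac{\varepsilon}{16p}\cdot\frac{F(Y,B)}\mu\le\frac14.$$

Therefore $\mu^{-1}\sum_{i\in\mathcal I}w_iE_i^TE_i\succeq\frac14I$.

For $i\in\mathcal I$ we have $w_i\le2c_i/q\le c_i$ and $\|h_i\|\le\|v_i\|+\alpha_i$. Moreover, $\|E_iB^{-1}H\|\le\chi\|h_i\|$ by [B]. Using (2.2) and (3.4), we obtain

$$\frac{\|B^{-1}H\|^2}{4\chi^2}\le\frac1\mu\sum_{i\in\mathcal I}w_i\|h_i\|^2\le2Q(\Delta)+4\|K\|^2\le4N(\Delta)^2.\qquad\square$$

In the coordinates (2.4), the smooth part of the potential is, up to a constant,

$$\psi(H,K)=\frac1\mu\sum_i\rho\big(\|x_i+h_i\|,\|E_i(I+K)\|\big)-\ln\det(I+K).$$

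**Lemma 3.2.** *Suppose that $N(\Delta)\le R$ and $\lambda\in[0,1]$. Then $\|K\|\le1/(100q)$, and the values of $w_i,c_i,\beta_i$ at $\lambda\Delta$ are within a factor $1.1$ of their values at $0$. Moreover,*

$$\tfrac13N(\Delta)^2\le\frac{d^2}{d\lambda^2}\psi(\lambda\Delta)\le4N(\Delta)^2.\tag{3.5}$$

*Proof.* An argument $\lambda$ indicates evaluation at $\lambda\Delta$, and a prime indicates differentiation in $\lambda$.

Let $\xi=1/(100q)$. Lemma 3.1 gives $\|B^{-1}H\|\le\xi$, and also $\|K\|\le R\le\xi$. Hence, for every $i$,

$$\|h_i\|\le\xi s_i,\qquad\alpha_i\le\xi s_i.$$

It follows that $|s_i(\lambda)/s_i-1|\le\xi$ and $|z_i(\lambda)/z_i-1|\le2\xi$.

By (2.1), each of $w,c,\beta$ is a positive combination of monomials $s^jz^{-l}$ with $0\le j,l\le2q$. The logarithm of such a monomial changes by at most $7q\xi<\ln1.1$. This proves the assertion about the weights.

Next, let $\sigma_i(\lambda)=s_i'(\lambda)/s_i(\lambda)$ and $v_i(\lambda)=h_i-\sigma_i(\lambda)(x_i+\lambda h_i)$. These agree with $\sigma_i$ and $v_i$ at $\lambda=0$. From $s_i(\lambda)=\|E_i+\lambda E_iK\|$ we get

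$$|s_i'(\lambda)|\le\alpha_i,\qquad s_i(\lambda)s_i''(\lambda)=\alpha_i^2-s_i'(\lambda)^2,\qquad|\sigma_i'(\lambda)|\le\frac{\alpha_i^2}{s_i(\lambda)^2}.$$

Consequently,

$$\|v_i'(\lambda)\|\le\frac{\alpha_i^2z_i(\lambda)}{s_i(\lambda)^2}+\frac{\alpha_i\|h_i\|}{s_i(\lambda)}\le\frac{3\xi\alpha_i}{\theta_i}.$$

Together with (3.4), this gives

$$\frac1\mu\sum_ic_i\|v_i(\lambda)-v_i\|^2\le18q\xi^2\|K\|^2\le0.01\|K\|^2.\tag{3.6}$$

The quantity $\|(x_i+\lambda h_i)\wedge v_i(\lambda)\|=\|x_i\wedge h_i\|$ does not depend on $\lambda$. By Lemma 2.1 and the chain rule,

$$\frac{d^2}{d\lambda^2}\psi(\lambda\Delta)=Q_\lambda+\frac1\mu\sum_iw_i(\lambda)\big(\alpha_i^2-s_i'(\lambda)^2\big)+\|(I+\lambda K)^{-1}K\|^2,$$

where

$$Q_\lambda=\frac1\mu\sum_i\Big(c_i(\lambda)\|v_i(\lambda)\|^2+\beta_i(\lambda)\|x_i\wedge h_i\|^2\Big).$$

The second term of the derivative lies between $0$ and $2.2\|K\|^2$, by (3.4). The third lies between $0.99\|K\|^2$ and $1.01\|K\|^2$. Finally, (3.6) and the stability of the weights give

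$$Q_\lambda\le2.2\,Q(\Delta)+0.022\|K\|^2,\qquad Q(\Delta)\le2.2\,Q_\lambda+0.02\|K\|^2.$$

These estimates imply (3.5). □

### 3.3 The iteration bound

**Lemma 3.3.** *If $(Y,B,\mu)$ is centered and $\mu\ge\bar\mu$, then one step of the method produces a centered triple.*

*Proof.* Let $\delta=\operatorname{gap}_\mu(Y,B)$ and

$$\Phi(H,K)=\Psi_\mu(Y+H,B(I+K))-\Psi_\mu(Y,B).$$

The function $\Phi$ is convex, with $\Phi(0)=0$ and $\inf\Phi=-\delta$. The convex function $L=U-2N^2$ is obtained from $\Phi$ by linearizing $\psi$ at $0$. On the ball $N\le R$, Lemma 3.2 therefore gives

$$L\le\Phi\le U,\qquad\Phi(\Delta)\ge2\Phi(\Delta/2)+\frac{N(\Delta)^2}{12}\ge-2\delta+\frac{N(\Delta)^2}{12}.\tag{3.7}$$

In particular, $U\ge\Phi\ge2\delta_0$ on the sphere $N=R$. By convexity, both functions are positive outside the ball.

*Progress at fixed $\mu$.* It follows that $\Phi$ has a minimizer $\Delta^*$ in the ball, and (3.7) gives $N(\Delta^*)^2\le12\delta$. Hence

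$$\min U\le U(\Delta^*/48)\le-\frac\delta{48}+\frac{24\delta}{48^2}=-\frac\delta{96}.$$

The step $\Delta^+=(H^+,K^+)$ satisfies $U(\Delta^+)\le0$, so it lies in the ball. By (3.2) and (3.7),

$$\Phi(\Delta^+)\le-\delta/192.$$

*The change of $\mu$.* In the same coordinates, the increment of $(1-\gamma)\Psi_{(1-\gamma)\mu}$ is the convex function

$$\tilde\Phi(H,K)=\Phi(H,K)+\gamma\ln\det(I+K).$$

On the ball, the added term has modulus at most $2\gamma\sqrt p\,R\le\delta_0/2000$. Thus $\tilde\Phi$ is positive on the sphere and outside it, and $\inf\tilde\Phi\ge-\delta-\delta_0/2000$. The gap of the new triple is therefore

$$\frac{\tilde\Phi(\Delta^+)-\inf\tilde\Phi}{1-\gamma}\le\frac{(1-1/192)\delta+\delta_0/1000}{1-\gamma}\le\delta_0.$$

*The new matrix $G$.* The minimizer of $U$ lies in the ball, so $\min U\ge-\delta_0$. By (3.4),

$$U(0,K)\le\langle G-I,K\rangle+2(2q+1)\|K\|^2.$$

Minimizing the right-hand side yields $\|G-I\|^2\le8(2q+1)\delta_0\le10^{-4}$. The matrix associated with the new triple is

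$$\frac1{1-\gamma}(I+K^+)\Big(\frac1\mu\sum_iw_i^+E_i^TE_i\Big)(I+K^+),$$

where $w_i^+$ is the weight at $\Delta^+$. By Lemma 3.2, this matrix lies between $0.8I$ and $1.2I$. □

We can now prove the main result.

**Theorem 3.1.** *Assume [A] and [B], and let $\varepsilon\in(0,1]$ and $Y_0\in\operatorname{dom}g$. The method returns a point $Y$ with*

$$T(Y)-T^*\le\varepsilon T(Y_0)$$

*after at most*

$$\Big\lceil\frac1\gamma\ln\frac{4p}{\varepsilon\delta_0}\Big\rceil=O\big(\chi\sqrt p\,\log^2(2\chi p/\varepsilon)\big)$$

*general steps. The implied constant is absolute.*

*Proof.* We first check that the initial triple is centered. The bounds $\kappa s\le\rho\le r+\kappa s$ give

$$\Psi_{\mu_0}(Y,B)\ge J(\kappa B/\mu_0)-p\ln(\mu_0/\kappa)\quad\text{for all }(Y,B),$$

and

$$\Psi_{\mu_0}(Y_0,B_0)\le T_0/\mu_0+J(\hat B)-p\ln(\mu_0/\kappa).$$

By Lemma 2.3, the initial gap is at most $T_0/\mu_0+3p\nu=\delta_0$.

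At the initial triple, $G=\sum_i\theta_i^q\hat E_i^T\hat E_i/\|\hat E_i\|$ and $\|\hat E_i\|=\kappa s_i/\mu_0$. Also, $(1-\theta_i^q)s_i\le q(z_i-s_i)\le qr_i$. Hence $\hat G-G$ is positive semidefinite with trace at most $qT_0/\mu_0=q\delta_0/2$, and so $\frac12I\preceq G\preceq2I$.

By Lemma 3.3, every triple up to and including the last is centered. The stated number of steps reduces $\mu_0$ to at most $\bar\mu$. Lemma 2.2 then bounds the error by $2p\bar\mu=\varepsilon T_0$. □

## 4 Solving the Subproblem by Alternating Minimization

The subproblem (3.1) has two blocks, $H$ and $K$. Since $W_ix_i=c_ix_i$, minimization in $H$ for fixed $K$ is the problem

$$\min_H\ g(Y+H)+2\sum_i\Big\|W_i^{1/2}\Big(\mathcal A_i(H)-\Big(\sigma_i-\frac{\omega_i}{4c_i}\Big)x_i\Big)\Big\|^2.\tag{4.1}$$

This is an IRLS step with shifted targets and with weights of the form "scalar minus rank one". It may be nonsmooth and badly conditioned. The block $K$, on the other hand, is smooth: by (3.4), $\nabla_KU$ is Lipschitz in $K$ with constant $L_2=4(2q+1)$. As in [2], the smoother block determines the rate.

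Starting from $(0,0)$, let a *sweep* consist of solving (4.1) and then replacing $K$ by $K-\nabla_KU/L_2$. Exact minimization in $K$ may be used instead of this gradient step.

**Lemma 4.1.** *At a centered triple with $\mu\ge\bar\mu$, condition (3.2) holds after $2q+1$ sweeps.*

*Proof.* After the minimization in $H$, the pair $(0,\nabla_KU)$ is a subgradient of $U$. The function $U-2\|K\|^2$ is convex, so

$$U(H',K')\ge U(H,K)+\langle\nabla_KU,K'-K\rangle+2\|K'-K\|^2$$

for all $(H',K')$. Hence $U(H,K)-\min U\le\|\nabla_KU\|^2/8$.

The step in $K$ decreases $U$ by at least $\|\nabla_KU\|^2/(2L_2)$. Each sweep thus multiplies $U-\min U$ by at most $1-1/(2q+1)$. After $2q+1$ sweeps, the total factor is less than $1/2$. □

Combining the lemma with Theorem 3.1 gives the following result.

**Theorem 4.1.** *Under [A] and [B], a point with $T(Y)-T^*\le\varepsilon T(Y_0)$ can be computed from $O(\chi\sqrt p\,\log^3(2\chi p/\varepsilon))$ solutions of problems of the form (4.1). All other operations are explicit matrix computations.*

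## 5 Location and Regression Problems

### 5.1 The model

In this section $g=0$ and $\mathcal A_i(Y)=C_iY$, so that $\chi=1$. Let $C$ be the matrix obtained by stacking the $C_i$. We assume that it has full column rank and no zero rows, and we denote its number of nonzero entries by $\operatorname{nnz}(C)$.

A suitable starting point turns the error bound into a relative one.

**Lemma 5.1.** *With $\hat E_i$ from the initialization, let $Y_0$ minimize $\sum_i\|C_iY+b_i\|^2/\|\hat E_i\|$. Then $T(Y_0)\le3pT^*$.*

*Proof.* For any $Y$, the normal equations give

$$\hat B^{-1}(Y_0-Y)=-\hat G^{-1}\sum_i\frac{\hat E_i^T(C_iY+b_i)}{\|\hat E_i\|}.$$

The right-hand side has norm at most $e^\nu T(Y)$. Since $\sum_i\|\hat E_i\|=\operatorname{tr}\hat G\le pe^\nu$, we obtain $T(Y_0)\le(1+pe^{2\nu})T(Y)\le3pT(Y)$. □

### 5.2 Arithmetic complexity

Now $U$ is quadratic. We minimize it by conjugate gradients, preconditioned with the form

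$$N_0(H,K)^2=\frac1\mu\langle H,MH\rangle+\|K\|^2,\qquad M=\sum_i\omega_iC_i^TC_i.$$

Here $M$ is the $p\times p$ matrix of an ordinary IRLS step. The next proof extends the observation of [6] that the Fermat–Weber Hessian has only one slow direction. The treatment of outlying eigenvalues is standard [1].

**Lemma 5.2.** *At a centered triple with $\mu\ge\bar\mu$, the preconditioned conjugate gradient method started at $0$ satisfies (3.2) after $O(\min\{pq^{3/2},\,pq+p^2\})$ steps.*

*Proof.* We locate the eigenvalues of $N^2$ relative to $N_0^2$.

Since $W_i\preceq\omega_iI$, (3.4) gives $N^2\le5qN_0^2$. On the subspace $K=0$ we even have $N^2\le N_0^2$, so at most $p(p+1)/2$ eigenvalues exceed $1$.

By Lemmas 2.1 and 3.1 and by (3.3),

$$\frac1\mu\langle H,MH\rangle\le\frac{\|B^{-1}H\|^2}\mu\sum_i\omega_is_i^2\le\frac{64pq}\varepsilon N^2.$$

Thus every eigenvalue is at least $\varepsilon/(65pq)$. The condition number is at most $\Lambda=325pq^2/\varepsilon$, and $\log\Lambda=O(q)$.

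Let $u_i=x_i/r_i$, with $u_i=0$ if $r_i=0$. Discarding the radial part of each $\langle v_i,W_iv_i\rangle$ gives

$$N^2\ge N_0^2-\frac1\mu\sum_i\omega_i\langle C_i^Tu_i,H\rangle^2.$$

The trace of the subtracted form relative to $N_0^2$ is

$$\sum_i\omega_i\|M^{-1/2}C_i^Tu_i\|^2\le\sum_i\omega_i\|C_iM^{-1/2}\|^2=p.$$

Hence at most $2p$ eigenvalues are smaller than $1/2$.

By the optimality of conjugate gradients, it suffices to find a polynomial of the claimed degree that equals $1$ at zero and has modulus at most $1/2$ on the spectrum. Begin with the product of the factors $1-\lambda/\lambda_j$ over the eigenvalues $\lambda_j<1/2$. Its modulus on the spectrum is at most $\Lambda^{2p}$.

For the first bound, multiply by the normalized Chebyshev polynomial of the interval $[1/2,5q]$ of degree $O(\sqrt q\,p\log\Lambda)$.

For the second bound, multiply instead by the factors $1-\lambda/\lambda_j$ with $\lambda_j>1$, which have modulus at most $1$ on $[1/2,1]$, and by $(1-\lambda)^k$ with $k=\lceil2p\log_2\Lambda\rceil+1$. □

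**Theorem 5.1.** *Let $g=0$ and $\mathcal A_i(Y)=C_iY$, where $C$ has full column rank and no zero rows. For $\varepsilon\in(0,1]$, put $l=\log_2(2p/\varepsilon)$. A point with $T(Y)\le(1+\varepsilon)T^*$ can be computed deterministically in*

$$O\Big((\operatorname{nnz}(C)+p^2)\Big[(d+p)\,p^{3/2}\,l^2\min\{l^{3/2},\,l+p\}+p\log\log4m\Big]\Big)$$

*exact arithmetic operations, including square roots. The term $p\log\log4m$ can be omitted when $p=1$.*

*Proof.* Run the method with accuracy $\varepsilon/(3p)$ from the point of Lemma 5.1. Then $q=O(l)$, and Theorem 3.1 gives $O(\sqrt p\,l^2)$ iterations.

Forming the residuals, the weights, $G$ and a factorization of $M$ costs $O((\operatorname{nnz}(C)+p^2)(d+p)+mq)$ per iteration, and $m\le\operatorname{nnz}(C)$.

A conjugate gradient step requires the products $C_iH$, the numbers $\sigma_i=\operatorname{tr}(C_iBKB^TC_i^T)/s_i^2$, multiplication by the $W_i$, the corresponding adjoint operations, and a solve with $M$. Its cost is $O((\operatorname{nnz}(C)+p^2)(d+p))$. Lemma 5.2 bounds the number of these steps.

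Finally, the initialization takes $O(l+\log\log4m)$ steps, each of cost $O(p(\operatorname{nnz}(C)+p^2))$. For $p=1$ it is given in closed form. □

In a location problem each $C_i$ is a single row with at most two nonzero entries. This gives the following consequence.

**Corollary 5.1.** *Consider the Euclidean multifacility location problem in $\mathbb R^d$ with $m$ positively weighted distances and a fixed number of facilities, each linked by a chain of distances to an anchor. A $(1+\varepsilon)$-approximate solution can be computed deterministically in*

$$O\big(md\log^3(2/\varepsilon)+m\log\log4m\big)$$

*exact arithmetic operations. For the Fermat–Weber problem, $O(md\log^3(2/\varepsilon))$ operations suffice.*

**Remark 5.1.** For one facility, the corollary removes both the randomization and the factors of $\log m$ from the bound of [6]. For several facilities, Theorem 5.1 shows that the running time remains nearly linear in $md$, with a polynomial dependence on $p$. Neither bound depends on the weights or on the positions of the anchors.
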